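\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\allowdisplaybreaks[3]

\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\para}{\mathop{\parallel}\nolimits}
\newcommand{\uL}{\overline{\Lambda}}
\newcommand{\lD}{\underline{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The converse of Jeffreys's law:\\
  Kakutani's dichotomy for general games of prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
  Jeffreys's law says that two successful predictors must agree in the long run.
  In the log-loss game it has a converse, a pointwise form of Kakutani's dichotomy:
  whoever agrees with a successful predictor is successful too.
  We determine the games for which this is so.
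  Under mild regularity conditions, a perfectly mixable game has such a dichotomy
  if and only if its divergence is symmetric to within a constant factor.
  Otherwise there is a trichotomy, whose boundaries we find exactly.
  For arbitrary convex games, symmetry is replaced by a triangle inequality.
\end{abstract}

\section{Introduction}

Suppose one of two predictors is known to be successful.
Can we tell, by comparing their predictions and without looking at the outcomes,
whether the other is successful as well?
The Jeffreys theorems of Dawid and Vovk \cite{DV}, which come in three levels,
give half of an answer for general loss functions:
agreement is necessary.
This paper is about the other half.

In Section~\ref{sec:criteria} we introduce level 4 Jeffreys theorems,
in which agreement is both necessary and sufficient,
and state our main result.
A regular perfectly mixable game has a level 4 theorem
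if and only if its divergence (suitably truncated when the loss is unbounded)
is symmetric to within a constant factor.
If it is not, no condition on the predictions, of any form,
is necessary and sufficient for success.

In Section~\ref{sec:exact} we find, for perfectly mixable games
with arbitrary outcome spaces,
exactly which sequences of predictions exclude joint success
and exactly which ones transmit success from one predictor to the other.
For all remaining sequences the matter is decided by Nature.
The main result is deduced in Section~\ref{sec:symmetry};
the key step is that approximate symmetry implies a triangle inequality.

Section~\ref{sec:examples} gives examples.
The standard scoring rules on finite outcome spaces have level 4 theorems,
whereas among the losses $\lvert\omega-\gamma\rvert^\beta$, $\beta>1$,
only the square loss has one.
In the binary case the answer is a doubling condition,
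which forces an unbounded loss to grow logarithmically.
In Section~\ref{sec:convex} we drop mixability,
give each predictor his own opponent,
and solve the problem for all convex games.

The name of the law is due to Dawid \cite{D84}.
For its long-term versions, which we do not consider, see \cite{BD,V23}.
The prototype of our results is Kakutani's theorem \cite{Kak}
that two product measures with equivalent factors are equivalent or singular
according as a series of Hellinger distances converges or diverges;
it was extended to dependent observations in \cite{KLS}.
Pointwise versions for the log-loss game are the criteria of randomness
of \cite{V87,Fuj} and the game-theoretic criterion of success of \cite{V09};
$\alpha$-divergences with $\alpha<-1$ are used to transmit success in \cite{V87,V09}.
The square-loss game is treated in \cite{SD,V01},
and the notions of success arising from different binary losses are compared in \cite{V15}.
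We know of no earlier description of the games that admit a criterion of success.
For convex functions on $\bbbr^n$,
the connections between approximate symmetry of Bregman divergences,
triangle inequalities, and doubling measures
are known in the theory of the Monge--Amp\`ere equation \cite{GH,FM}.
We need analogous facts for truncated divergences and prove them directly.
The truncation we use is borrowed from the $\rho$-estimators of Baraud and Birg\'e \cite{BB}.

\section{Criteria of success and level 4 Jeffreys theorems}
\label{sec:criteria}

Our terminology is that of \cite{DV}.
A \emph{game of prediction} $(\Omega,\Gamma,\ell)$ consists of non-empty sets
of outcomes and of predictions and a loss function $\ell:\Omega\times\Gamma\to\bbbr$.
(Losses are finite, so log-loss games will be played with positive densities.)
We identify a prediction $\gamma$ with the function $\ell(\cdot,\gamma)$
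and write $\Lambda$ for the set of these functions.
The set $\uL$ of \emph{superpredictions} consists of the real functions on $\Omega$
that dominate an element of $\Lambda$.
All players see each other's moves.

\medskip

\noindent\textsc{Competitive prediction protocol}

\noindent\textbf{Players:} Nature, Predictor 1, Predictor 2, Sceptic

\noindent\textbf{Protocol:}

\noindent
FOR $n=1,2,\ldots$:\\
\hspace*{2em}The Predictors choose $\lambda_n^{[1]},\lambda_n^{[2]}\in\Lambda$.\\
\hspace*{2em}Sceptic chooses $\tilde\lambda_n\in\Lambda$.\\
\hspace*{2em}Nature chooses $\omega_n\in\Omega$.\\
END FOR

\medskip

\noindent
The cumulative losses are $L_N^{[k]}:=\sum_{n\le N}\lambda_n^{[k]}(\omega_n)$
and $\tilde L_N:=\sum_{n\le N}\tilde\lambda_n(\omega_n)$,
and Sceptic's lead over Predictor $k$ is $\Delta_N^{[k]}:=L_N^{[k]}-\tilde L_N$.

Until Section~\ref{sec:convex} we make two assumptions.
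The first is that the game is \emph{perfectly mixable}:
$e^{-\eta\uL}$ is convex for some $\eta>0$.
Multiplying $\ell$ by a constant, we always arrange that $\eta=2$, so that
\begin{equation}\label{eq:mixable}
  -\tfrac12\ln\bigl((1-w)e^{-2\lambda}+we^{-2\lambda'}\bigr)\in\uL
  \qquad(\lambda,\lambda'\in\uL,\ w\in[0,1]).
\end{equation}
By the concavity of the logarithm, $\uL$ itself is then convex.
The second assumption is that no prediction can be improved uniformly:
\begin{equation}\label{eq:admissible}
  \lambda-t\notin\uL\qquad(\lambda\in\Lambda,\ t>0).
\end{equation}

Predictor $k$ \emph{succeeds} if the sequence $\Delta_N^{[k]}$ is bounded,
and \emph{fails} if $\Delta_N^{[k]}\to\infty$.
A strategy for Sceptic is \emph{decisive}
if under it, on every play, each Predictor either succeeds or fails.
The \emph{lower Hellinger distance} of \cite{DV} is
\begin{equation*}
  \lD(\lambda_1,\lambda_2)
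  :=
  4\sup\left\{t:\frac{\lambda_1+\lambda_2}{2}-t\in\uL\right\}\in[0,\infty],
\end{equation*}
and we say that the Predictors \emph{agree} if
\begin{equation*}
  \sum_{n=1}^\infty\min\left(\lD(\lambda_n^{[1]},\lambda_n^{[2]}),1\right)<\infty.
\end{equation*}
Neither success nor agreement is affected by rescaling $\ell$.

A level 3 Jeffreys theorem, in its strong form,
says that the Predictors agree unless one of them fails.
A \emph{level 4 Jeffreys theorem} says that Sceptic has a decisive strategy guaranteeing:
\begin{quote}
  if one of the Predictors succeeds,
  the other succeeds if and only if they agree.
\end{quote}
Should this be false, one might blame the choice of distance.
So we also introduce a weaker property, which mentions no distance.
A set $\mathcal A\subseteq(\Lambda\times\Lambda)^\infty$ is a \emph{criterion of success}
if Sceptic has a decisive strategy guaranteeing:
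\begin{quote}
  if Predictor 1 succeeds, Predictor 2 succeeds if and only if
  the sequence $(\lambda_n^{[1]},\lambda_n^{[2]})_{n\ge1}$ belongs to $\mathcal A$.
\end{quote}

\subsection*{The main result}

Call a game \emph{regular} if
\begin{itemize}
\item it is non-redundant:
  $\lambda_1\le\lambda_2$ with $\lambda_1,\lambda_2\in\Lambda$ implies $\lambda_1=\lambda_2$;
\item $\inf_\gamma\ell(\omega,\gamma)>-\infty$ for each $\omega$;
\item $\uL$ is closed in the product topology of $\bbbr^\Omega$.
\end{itemize}
The last two conditions hold whenever $\Gamma$ is compact
and $\ell$ is lower semicontinuous in $\gamma$.
Log-loss games on countable outcome spaces are also regular.

For a finite $S\subseteq\Omega$,
let $\PP_S$ be the set of probability measures whose support is exactly $S$,
and let $\uL_S$ be the closure in $\bbbr^S$
of the set of restrictions of superpredictions to $S$.
We write $Pf$ for the expectation of $f$ under $P$.
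If the game is regular and $P\in\PP_S$,
the function $\lambda\mapsto P\lambda$ has compact sublevel sets in $\uL_S$,
and so attains its minimum.
The minimizer $\lambda_P$ is unique,
because $\uL_S$ inherits (\ref{eq:mixable}) and the logarithm is strictly concave.
For a proper scoring rule on a finite $\Omega=S$ it is just $\ell(\cdot,P)$.
The \emph{divergence} between $P,Q\in\PP_S$ is
\begin{equation*}
  d(P\para Q):=P\tanh(\lambda_Q-\lambda_P).
\end{equation*}
The game is \emph{quasi-symmetric} if there is a constant $K\ge1$ such that
\begin{equation}\label{eq:symmetry}
  d(P\para Q)\le K\,d(Q\para P)
  \qquad\text{for all finite $S\subseteq\Omega$ and $P,Q\in\PP_S$}.
\end{equation}

\begin{theorem}\label{thm:main}
  For a regular perfectly mixable game the following are equivalent:
  \begin{itemize}
  \item[(a)] the game has a criterion of success;
  \item[(b)] the level 4 Jeffreys theorem holds;
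  \item[(c)] the game is quasi-symmetric.
  \end{itemize}
\end{theorem}
\noindent
The proof is completed in Section~\ref{sec:symmetry},
where we also justify two simplifications.
If $\Omega$ is finite, it is enough to check (\ref{eq:symmetry}) for $S=\Omega$.
If $\ell$ is bounded, $d$ may be replaced by the usual divergence $P(\lambda_Q-\lambda_P)$
of the theory of scoring rules \cite{D07}.
For unbounded losses the truncation matters.
The Kullback--Leibler divergence is not symmetric to within any constant factor,
but the log loss $-\frac12\ln P(\omega)$ gives
\begin{equation*}
  d(P\para Q)=\frac12\sum_\omega\frac{(P(\omega)-Q(\omega))^2}{P(\omega)+Q(\omega)},
\end{equation*}
which is exactly symmetric.

\subsection*{Counterexample}

The \emph{power-loss game} with exponent $\beta>1$
is $([-1,1],[-1,1],\lvert\omega-\gamma\rvert^\beta)$.
It is perfectly mixable, and so has a level 3 theorem.
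\begin{proposition}\label{prop:power}
  In the power-loss game, let the Predictors make predictions in $[-1/2,1/2]$,
  at distance $\delta_n$ from each other at step $n$.
  Sceptic has a decisive strategy under which, if Predictor 1 succeeds, Predictor 2
  \begin{equation*}
    \text{succeeds when }\sum_n\delta_n^{\min(\beta,2)}<\infty
    \quad\text{and fails when }\sum_n\delta_n^{\max(\beta,2)}=\infty.
  \end{equation*}
  For any fixed sequence of predictions not covered by these two cases,
  and against any decisive strategy,
  Nature can make Predictor 1 succeed
  while making Predictor 2 succeed or fail as she pleases.
  The game has a criterion of success if and only if $\beta=2$.
\end{proposition}
\noindent
This will be proved in Section~\ref{sec:examples}.

\section{Exact Jeffreys theorems}
\label{sec:exact}

Regularity is not needed in this section.
The distance $\lD$ measures how deep inside $\uL$ we get
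by moving from $\lambda_1$ towards $\lambda_2$.
The converse of Jeffreys's law is governed by how far outside $\uL$ we get
by moving in the opposite direction.
For $c>0$ set
\begin{equation*}
  T_c(\lambda_1\para\lambda_2)
  :=
  \inf\left\{t:\lambda_1-c\tanh(\lambda_2-\lambda_1)+t\in\uL\right\}.
\end{equation*}
We say that Predictor 2 \emph{shadows} Predictor 1 if
\begin{equation*}
  \sum_{n=1}^\infty T_c(\lambda_n^{[1]}\para\lambda_n^{[2]})<\infty
  \quad\text{for some $c>0$}.
\end{equation*}

\begin{theorem}\label{thm:exact}
  Sceptic has a decisive strategy that guarantees the following.
  \begin{itemize}
  \item[(a)] If both Predictors succeed, they agree.
  \item[(b)] If one Predictor succeeds and the other shadows him, both succeed.
  \end{itemize}
  Conversely, fix any strategy for Sceptic and any sequence of moves for the Predictors.
  \begin{itemize}
  \item[(c)] Nature can keep $\Delta_N^{[1]}$ bounded above.
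    If the Predictors agree, she can keep both $\Delta_N^{[1]}$ and $\Delta_N^{[2]}$ bounded above.
  \item[(d)] If Predictor 2 does not shadow Predictor 1,
    Nature can keep $\Delta_N^{[1]}$ bounded above
    while making $L_N^{[2]}-L_N^{[1]}\to\infty$.
  \end{itemize}
\end{theorem}
\noindent
Part (a) is essentially contained in \cite{DV}, Propositions 5 and 6.
By (a)--(c), shadowing implies agreement.
So, given that Predictor 1 succeeds, there are three cases.
Predictor 2 succeeds if he shadows Predictor 1,
and fails if they do not agree.
If he agrees without shadowing, Nature can bring about either result.

A \emph{gain against} $\lambda\in\uL$ is a bounded function $g$ with $\lambda-g\in\uL$.
The gains against $\lambda$ form a convex set containing $0$,
and any bounded function dominated by a gain is a gain.

\begin{lemma}\label{lem:basic}
  Let $\lambda_1,\lambda_2\in\uL$ and $\tau:=\tanh(\lambda_2-\lambda_1)$.
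  Then
  \begin{equation}\label{eq:basic}
    \lambda_1+\frac\tau2-\frac{\tau^2}8\in\uL,
    \qquad
    \lambda_2-\frac\tau2-\frac{\tau^2}8\in\uL.
  \end{equation}
  If $\lambda_1\in\Lambda$, the ratio $T_c(\lambda_1\para\lambda_2)/c$
  lies in $[0,1]$ and is non-decreasing in $c$.
\end{lemma}
\begin{proof}
  The mixture (\ref{eq:mixable}) of $\lambda_1$ and $\lambda_2$ with $w=1/2$ equals
  both $\lambda_1+\frac12\ln(1+\tau)$ and $\lambda_2+\frac12\ln(1-\tau)$.
  As $\ln(1+x)\le x-x^2/4$ on $(-1,1)$, this gives (\ref{eq:basic}).
  We have $T_c\le c$ since $\tau\le1$.
  Suppose $c\tau-t$ is a gain against $\lambda_1$.
  So is its product with any $\theta\in[0,1]$, which gives the monotonicity.
  Mixing it with the gain $-\tau/2$ shows that the constant $-t/(1+2c)$ is a gain,
  and so $t\ge0$ by (\ref{eq:admissible}).
\end{proof}

Below we write $\tau_n:=\tanh(\lambda_n^{[2]}-\lambda_n^{[1]})$,
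$\lD_n:=\lD(\lambda_n^{[1]},\lambda_n^{[2]})$,
and $T_{c,n}:=T_c(\lambda_n^{[1]}\para\lambda_n^{[2]})$.

\subsection*{Sceptic's strategy}

An \emph{expert} recommends a superprediction at each step, just before Sceptic moves.
The next lemma is an application of the Aggregating Algorithm
with sleeping experts (cf.\ \cite{CV}).

\begin{lemma}\label{lem:AA}
  For any countable family of experts, Sceptic has a decisive strategy such that,
  whenever Predictor $k$ succeeds,
  $L_N^{[k]}-L_N^e$ is bounded above for each expert $e$,
  where $L_N^e$ is the cumulative loss of $e$.
\end{lemma}
\begin{proof}
  Add the Predictors to the family and number its members $1,2,\ldots$.
  Sceptic keeps a pool of weighted experts.
  Expert $j$ joins it before step $j$, with weight $2^{-j}$.
  In addition, for each $k$ and each $j\ge1$, a new copy of Predictor $k$ joins with weight $2^{-j}$
  immediately after the first step, if any, at which $\Delta^{[k]}\ge j$.
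  The pool is always finite, and the initial weights sum to at most $3$.

  If the current weights are $w_e$ and the recommendations are $\mu_e$,
  Sceptic uses (\ref{eq:mixable}) to choose $\tilde\lambda_n$ with
  $e^{-2\tilde\lambda_n}\ge\sum w_e e^{-2\mu_e}/\sum w_e$.
  He then multiplies each $w_e$ by $\exp(2\tilde\lambda_n(\omega_n)-2\mu_e(\omega_n))$.
  This does not increase the total weight, so no weight ever exceeds $3$.
  Hence, counting from the moment an expert joins with weight $2^{-j}$,
  Sceptic's loss never exceeds that expert's by more than $\frac12\ln(3\cdot2^j)$.

  It follows that $\tilde L_N-L_N^e$ is bounded above for each $e$;
  in particular, $\Delta_N^{[k]}$ is bounded below.
  It also follows that $\Delta_N^{[k]}$, having reached $j$,
  never falls below $j-\frac12\ln(3\cdot2^j)$, which tends to $\infty$ with $j$.
  So the strategy is decisive.
  Finally, $L_N^{[k]}-L_N^e=\Delta_N^{[k]}+\tilde L_N-L_N^e$.
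\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, (a) and (b)]
  Apply Lemma~\ref{lem:AA} to the experts recommending
  \begin{gather}
    \tfrac12\bigl(\lambda_n^{[1]}+\lambda_n^{[2]}\bigr)-\tfrac14\min(\lD_n,1)+2^{-n},
      \label{eq:expert-1}\\
    \lambda_n^{[1]}-c\tau_n+T_{c,n}+2^{-n}\qquad(c=1,\tfrac12,\tfrac13,\ldots),
      \label{eq:expert-2}\\
    \lambda_n^{[1]}+\tau_n/2-\tau_n^2/8,
      \label{eq:expert-3}
  \end{gather}
  and to those obtained by interchanging the Predictors.
  Expert (\ref{eq:expert-1}) gives (a).

  Suppose Predictor 1 succeeds and Predictor 2 shadows him.
  By Lemma~\ref{lem:basic}, $\sum_nT_{c,n}<\infty$ for some $c$ of the form $1/j$.
  Put $x_n:=\tau_n(\omega_n)$.
  Expert (\ref{eq:expert-2}) shows that $\sum_{n\le N}x_n$ is bounded above,
  and expert (\ref{eq:expert-3}) then shows that $\sum_nx_n^2<\infty$.
  Since $\operatorname{artanh}x=x+O(x^2)$ as $x\to0$,
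  the difference $L_N^{[2]}-L_N^{[1]}=\sum_{n\le N}\operatorname{artanh}x_n$ is bounded above.
  So Predictor 2 does not fail, and therefore succeeds.
\end{proof}

\subsection*{Nature's strategy}

Nature will be guided by finitely additive probabilities, but she will not randomize.
A \emph{mean} is a linear functional $P$ on the bounded functions on $\Omega$
such that $Pf\ge\inf f$ for all $f$.
For unbounded $f\ge0$ put $Pf:=\sup_MP\min(f,M)$.
For non-negative functions we still have $Pf\ge\inf f$ and $P(f+g)\le Pf+Pg$.

\begin{lemma}\label{lem:minimax}
  For every non-empty convex set $\mathcal G$ of bounded functions there is a mean $P$ with
  $\sup_{g\in\mathcal G}Pg=\sup_{g\in\mathcal G}\inf g$.
\end{lemma}
\begin{proof}
  Let $v$ be the right-hand side.
  The inequality $\ge$ holds for every mean, so we may assume $v<\infty$.
  The convex set $\mathcal O:=\{f:\inf f>v\}$ is open in the uniform norm
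  and disjoint from $\mathcal G$.
  By the Hahn--Banach theorem, some non-zero linear functional $P$
  satisfies $Pg\le Pf$ for all $g\in\mathcal G$ and $f\in\mathcal O$.
  It is positive, because $\mathcal O$ is closed under adding non-negative functions.
  Normalized by $P1=1$, it is a mean with $Pg\le v$ on $\mathcal G$.
\end{proof}

Let $B(P,\lambda)\in[0,\infty]$ be the supremum of $Pg$ over the gains $g$ against $\lambda$.
For $\lambda_1,\lambda_2\in\Lambda$, $\tau:=\tanh(\lambda_2-\lambda_1)$, and $c>0$,
each of the following holds for some mean $P$:
\begin{align}
  B(P,\lambda_1)&=0,\label{eq:dual-0}\\
  B(P,\lambda_1)+B(P,\lambda_2)&\le\tfrac12\lD(\lambda_1,\lambda_2),\label{eq:dual-1}\\
  B(P,\lambda_1)&\le cP\tau-T_c(\lambda_1\para\lambda_2).\label{eq:dual-2}
\end{align}
Indeed, let $g_k$ range over the gains against $\lambda_k$.
We have $\inf g_1\le0$ by (\ref{eq:admissible}),
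$\inf(g_1+g_2)\le\lD/2$ by the convexity of $\uL$,
and $\inf(g_1-c\tau)\le-T_c$ by the definition of $T_c$.
It remains to apply Lemma~\ref{lem:minimax} three times.

Given means $P_1,P_2,\ldots$,
call a sequence of non-negative functions $U_n=U_n(\omega_1,\ldots,\omega_n)$, $n\ge0$,
an \emph{almost supermartingale} if
$P_nU_n\le U_{n-1}+b_n$ for some summable constants $b_n\ge0$,
where $P_n$ acts on the last argument.

\begin{lemma}\label{lem:nature}
  Given finitely many almost supermartingales for the same means,
  Nature can keep all of them bounded.
\end{lemma}
\begin{proof}
  Their sum $U$ is an almost supermartingale.
  As $\inf f\le P_nf$, she can choose $\omega_n$ with $U_n\le U_{n-1}+b_n+2^{-n}$.
\end{proof}

\begin{lemma}\label{lem:lead}
  Let $\lambda_n\in\Lambda$ satisfy $\sum_nB(P_n,\lambda_n)<\infty$,
  let $\mu_n\in\uL$ depend on $\omega_1,\ldots,\omega_{n-1}$,
  and let $\Delta_N:=\sum_{n\le N}(\lambda_n-\mu_n)(\omega_n)$.
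  Then $\Delta_N$ is dominated by an almost supermartingale.
\end{lemma}
\begin{proof}
  Take $V_n:=\frac12\ln(1+e^{2\Delta_n})\ge\max(\Delta_n,0)$.
  With $w:=1/(1+e^{-2\Delta_{n-1}})$ we have, as functions of $\omega_n$,
  \begin{equation}\label{eq:V}
    \lambda_n-(V_n-V_{n-1})
    =
    -\tfrac12\ln\bigl((1-w)e^{-2\lambda_n}+we^{-2\mu_n}\bigr)\in\uL.
  \end{equation}
  So $\min(V_n,M)-V_{n-1}$ is a gain against $\lambda_n$ for every $M$,
  and $P_nV_n\le V_{n-1}+B(P_n,\lambda_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, (c) and (d)]
  For the first claim in (c), choose $P_n$ by (\ref{eq:dual-0})
  and apply Lemmas~\ref{lem:lead} and~\ref{lem:nature}.
  For the second, we may discard finitely many steps and assume $\sum_n\lD_n<\infty$.
  Choose $P_n$ by (\ref{eq:dual-1}) and apply the same lemmas to both leads.

  For (d), let $P_{n,j}$ satisfy (\ref{eq:dual-2}) at step $n$ with $c=2^{-j}$.
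  For each $j$, the numbers $P_{n,j}\tau_n$ lie in $[2^jT_{2^{-j},n},1]$,
  and so their sum over $n$ is infinite.
  Split the steps into consecutive blocks so that
  the sum of $P_{n,j}\tau_n$ over the $j$th block lies in $[1,2]$,
  and set $P_n:=P_{n,j}$ on that block.
  Then $a_n:=P_n\tau_n$ and $b_n:=B(P_n,\lambda_n^{[1]})$ satisfy
  \begin{equation*}
    \sum_na_n=\infty,\qquad\sum_nb_n\le\sum_{j\ge1}2^{1-j}<\infty.
  \end{equation*}
  By (\ref{eq:basic}), $\tau_n^2/8-\tau_n/2$ is a gain against $\lambda_n^{[1]}$,
  so $P_n\tau_n^2\le4a_n+8b_n$.
  Using $e^x\le1+x+x^2$ for $\lvert x\rvert\le1$,
  we obtain $P_ne^{-\tau_n/8}\le1-a_n/16+b_n/8$.
  Therefore
  \begin{equation*}
    W_N:=\exp\sum_{n\le N}\left(\frac{a_n}{16}-\frac{b_n}8-\frac{\tau_n(\omega_n)}8\right)
  \end{equation*}
  is an almost supermartingale.
  Apply Lemma~\ref{lem:lead} with $\lambda_n=\lambda_n^{[1]}$ twice:
  to $\mu_n=\tilde\lambda_n$ and to $\mu_n=\lambda_n^{[2]}-\tau_n/2$,
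  which is a superprediction by (\ref{eq:basic}).
  By Lemma~\ref{lem:nature}, Nature can keep all three of
  \begin{equation*}
    W_N,\qquad\Delta_N^{[1]},\qquad L_N^{[1]}-L_N^{[2]}+\frac12\sum_{n\le N}\tau_n(\omega_n)
  \end{equation*}
  bounded above.
  The first bound gives $\sum_{n\le N}\tau_n(\omega_n)\to\infty$,
  and the third then gives $L_N^{[2]}-L_N^{[1]}\to\infty$.
\end{proof}

\subsection*{From trichotomy to dichotomy}

\begin{proposition}\label{prop:dichotomy}
  The following are equivalent:
  the game has a criterion of success;
  the level 4 Jeffreys theorem holds;
  for some $c>0$,
  \begin{equation}\label{eq:comparison}
    T_c(\lambda_1\para\lambda_2)\le\lD(\lambda_1,\lambda_2)
    \qquad\text{for all }\lambda_1,\lambda_2\in\Lambda.
  \end{equation}
\end{proposition}
\begin{proof}
  Under (\ref{eq:comparison}), Predictors who agree shadow each other.
  So Theorem~\ref{thm:exact} gives the level 4 theorem,
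  which in turn makes agreement a criterion of success.

  Suppose (\ref{eq:comparison}) fails for every $c$.
  For each $j\ge1$ choose a pair with
  $t_j:=T_{4^{-j}}(\lambda_1\para\lambda_2)>\lD(\lambda_1,\lambda_2)$;
  then $0<t_j\le4^{-j}$.
  Let the Predictors play these pairs in order,
  repeating the $j$th pair $\lceil2^{-j}/t_j\rceil$ times.
  The $j$th block contributes at most $2^{1-j}$ to $\sum_n\lD_n$.
  By Lemma~\ref{lem:basic}, it contributes at least $c2^j$ to $\sum_nT_{c,n}$ once $4^{-j}\le c$.
  So the Predictors agree but Predictor 2 does not shadow Predictor 1.
  Against any decisive strategy, parts (c) and (d) of Theorem~\ref{thm:exact}
  give two plays with the same predictions:
  both Predictors succeed in the first, and only Predictor 1 in the second.
  Hence there is no criterion of success.
\end{proof}

\begin{remark}
  It is noted in \cite{DV} that no single continuous transformation
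  makes $\lD$ a metric in all strictly convex games.
  In a game with a level 4 theorem, however, $D:=\min(\lD,1)$ satisfies
  $D(\lambda_1,\lambda_3)\le C(D(\lambda_1,\lambda_2)+D(\lambda_2,\lambda_3))$ for some $C$,
  so that some power of $D$ is within a constant factor of a pseudometric \cite{MS}.
  Otherwise, repeating triples as in the last proof,
  we would obtain three Predictors of whom the second agrees with the other two
  while the first and third do not agree.
  The proof of Theorem~\ref{thm:exact} applies equally to three Predictors.
  Nature could make the second succeed, and then all three would succeed,
  a contradiction.
\end{remark}

\subsection*{Bounded games}

For bounded losses the truncation can be removed.
Set
\begin{equation*}
  T'_c(\lambda_1\para\lambda_2):=\inf\left\{t:(1+c)\lambda_1-c\lambda_2+t\in\uL\right\}.
\end{equation*}
This equals $c(1+c)\lD^{[\alpha]}(\lambda_1\para\lambda_2)$ with $\alpha=-1-2c$,
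if the formula by which \cite{DV} defines the lower $\alpha$-divergence
for $\lvert\alpha\rvert<1$ is also used for $\alpha<-1$.
By the next lemma, both boundaries of the trichotomy are then given by series of $\alpha$-divergences:
agreement by $\alpha=0$, and shadowing by some $\alpha<-1$.

\begin{lemma}\label{lem:bounded}
  If $\ell$ is bounded, $T_c$ can be replaced by $T'_c$ in the definition of shadowing.
\end{lemma}
\begin{proof}
  Let $u:=\lambda_2-\lambda_1$ and $\tau:=\tanh u$.
  There is a constant $C$, depending only on the game, with $\lvert u-\tau\rvert\le C\tau^2$.
  Let $(x,y)$ be either $(\tau,u)$ or $(u,\tau)$.
  In both cases $\tau^2/8-x/2$ is a gain against $\lambda_1$:
  use the first function in (\ref{eq:basic}) or the average of the two.
  Suppose $cx-t$ is also a gain; then $t\ge0$, as in Lemma~\ref{lem:basic}.
  Choose $c'>0$ so small that $\theta:=8Cc'$ and $\theta':=(1+4C)c'/c$ have sum at most $1$.
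  Then
  \begin{equation*}
    c'y-t\le c'(x+C\tau^2)-\theta't=\theta(\tau^2/8-x/2)+\theta'(cx-t),
  \end{equation*}
  so $c'y-t$ is a gain.
  Thus $0\le T'_{c'}\le T_c$ and $0\le T_{c'}\le T'_c$.
\end{proof}

\section{Quasi-symmetric games}
\label{sec:symmetry}

In this section the game is regular.
By Proposition~\ref{prop:dichotomy}, Theorem~\ref{thm:main} will follow
once we show that (\ref{eq:comparison}) is equivalent to (\ref{eq:symmetry}).

For a finitely supported probability measure $P$,
let $H(P):=\inf_{\lambda\in\Lambda}P\lambda$ be its entropy,
and let $R(P,\lambda):=P\lambda-H(P)$; the latter is convex in $P$.
The set $\uL$ is closed, convex, and closed under adding non-negative functions,
and the continuous linear functionals on $\bbbr^\Omega$ are finitely supported.
So $\mu\in\uL$ if and only if $P\mu\ge H(P)$ for all finitely supported $P$.
Consequently,
\begin{equation}\label{eq:dual}
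  \begin{aligned}
    \lD(\lambda_1,\lambda_2)&=2\inf_Q\bigl(R(Q,\lambda_1)+R(Q,\lambda_2)\bigr),\\
    T_c(\lambda_1\para\lambda_2)&=\sup_P\bigl(cP\tanh(\lambda_2-\lambda_1)-R(P,\lambda_1)\bigr),
  \end{aligned}
\end{equation}
with $P$ and $Q$ finitely supported.

Let $P\in\PP_S$ and $\lambda\in\uL_S$.
The expectation under $P$ of the mixture (\ref{eq:mixable}) of $\lambda_P$ and $\lambda$
is smallest at $w=0$.
Differentiating at this point gives the familiar condition of log-optimality (cf.\ \cite{BC}),
\begin{equation}\label{eq:first-order}
  Pe^{-2(\lambda-\lambda_P)}\le1.
\end{equation}
Put $r(P,\lambda):=P\tanh(\lambda-\lambda_P)$, so that $d(P\para Q)=r(P,\lambda_Q)$.
The following lemma gives analogues, for mixable games,
of the two inequalities on which $\rho$-estimation rests (\cite{BB}, Assumption~2).

\begin{lemma}\label{lem:tanh}
  For $P\in\PP_S$ and $\lambda,\lambda'\in\uL_S$,
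  \begin{gather}
    P\tanh^2(\lambda-\lambda_P)\le2r(P,\lambda)\le4R(P,\lambda),
      \label{eq:variance}\\
    \tfrac12r(P,\lambda')-3r(P,\lambda)\le P\tanh(\lambda'-\lambda)\le2r(P,\lambda').
      \label{eq:difference}
  \end{gather}
\end{lemma}
\begin{proof}
  Let $t:=\tanh(\lambda-\lambda_P)$ and $x:=e^{-2(\lambda-\lambda_P)}$.
  Then
  \begin{equation*}
    t=\frac{1-x}{1+x}=\frac{1-x}2+\frac{(1-x)^2}{2(1+x)}\ge\frac{1-x}2+\frac{t^2}2,
  \end{equation*}
  and (\ref{eq:first-order}) gives the first inequality in (\ref{eq:variance}).
  By (\ref{eq:basic}) applied to $\uL_S$, we have $\lambda-t/2\in\uL_S$,
  so $P\lambda-Pt/2\ge H(P)$; this is the second.

  Let $t':=\tanh(\lambda'-\lambda_P)$, $r:=Pt$, and $r':=Pt'$.
  The addition formula reads
  $\tanh(\lambda'-\lambda)=t'-t+tt'\tanh(\lambda'-\lambda)$.
  By the Cauchy--Schwarz inequality and (\ref{eq:variance}),
  \begin{equation*}
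    \lvert P\tanh(\lambda'-\lambda)-(r'-r)\rvert\le P\lvert tt'\rvert\le2\sqrt{rr'}.
  \end{equation*}
  Now use $2\sqrt{rr'}\le r'/2+2r$ and $2\sqrt{rr'}\le r'+r$.
\end{proof}

In particular, $r\ge0$.
Notice that $\lambda_P$ is the limit on $S$ of any sequence in $\Lambda$
whose expectations under $P$ tend to $H(P)$, by compactness and uniqueness.
So if $\ell$ is bounded, $u:=\lambda_Q-\lambda_P$ satisfies $u\le\tanh u+C\tanh^2u$
with $C$ depending only on the game, and (\ref{eq:variance}) gives
\begin{equation*}
  \tfrac12d(P\para Q)\le P(\lambda_Q-\lambda_P)\le(1+2C)\,d(P\para Q).
\end{equation*}
This justifies dropping the truncation in (\ref{eq:symmetry}) for bounded games.

We come to the main step: symmetry implies a triangle inequality.

\begin{lemma}\label{lem:triangle}
  Suppose (\ref{eq:symmetry}) holds on $\PP_S$.
  Then, for all $P,Q\in\PP_S$ and $\lambda\in\uL_S$,
  \begin{equation*}
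    d(P\para Q)\le64K^2\bigl(r(P,\lambda)+r(Q,\lambda)\bigr).
  \end{equation*}
\end{lemma}
\begin{proof}
  Let $\theta:=1/(2K+2)$ and $M:=(1-\theta)P+\theta Q$.
  Since $\tanh$ is odd,
  \begin{equation*}
    M\tanh(\lambda_Q-\lambda_P)=(1-\theta)\,d(P\para Q)-\theta\,d(Q\para P)\ge\tfrac12d(P\para Q).
  \end{equation*}
  By (\ref{eq:difference}), the left-hand side is at most $2d(M\para Q)$.
  Using (\ref{eq:symmetry}) again,
  \begin{equation}\label{eq:halfway}
    d(P\para Q)\le4K\,d(Q\para M).
  \end{equation}
  Now let $\sigma:=\tanh(\lambda_M-\lambda)$.
  We have $M\sigma=-r(M,\lambda)\le0$, and so the upper bound in (\ref{eq:difference}) gives
  \begin{equation*}
    \theta\,Q\sigma\le(1-\theta)\,P\tanh(\lambda-\lambda_M)\le2r(P,\lambda).
  \end{equation*}
  The lower bound in (\ref{eq:difference}) gives $Q\sigma\ge\frac12d(Q\para M)-3r(Q,\lambda)$.
  Hence
  \begin{equation*}
    d(Q\para M)\le8(K+1)\,r(P,\lambda)+6\,r(Q,\lambda)\le16K\bigl(r(P,\lambda)+r(Q,\lambda)\bigr),
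  \end{equation*}
  which we substitute into (\ref{eq:halfway}).
\end{proof}

We also need to approximate an arbitrary prediction by ones of the form $\lambda_M$.
This is a version of the theorem of Arrow, Barankin, and Blackwell \cite{ABB}.

\begin{lemma}\label{lem:ABB}
  Let $\lambda\in\Lambda$, let $S_0\subseteq\Omega$ be finite and non-empty, and let $\epsilon>0$.
  There are a finite $S\supseteq S_0$ and $M\in\PP_S$
  with $\lvert\lambda_M-\lambda\rvert\le\epsilon$ on $S_0$.
\end{lemma}
\begin{proof}
  For $\omega\in S_0$, let $\lambda^\omega$ be $\lambda$ lowered by $\epsilon$ at the point $\omega$.
  By non-redundancy, $\lambda^\omega\notin\uL$.
  As $\uL$ is closed, there are a finite $S\supseteq S_0$ and $\delta\in(0,\epsilon]$
  such that no superprediction is within $2\delta$ of any $\lambda^\omega$ on $S$.
  Since $\max(\mu,\lambda^\omega)\in\uL$ whenever $\mu\in\uL$,
  no element of $\uL_S$ is dominated by any $\lambda^\omega+\delta$.

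  Take $k>0$ with $k\delta\ge\ln\lvert S\rvert$,
  and let $\mu$ minimize $\sum_{\omega\in S}e^{k(\mu-\lambda)(\omega)}$ over $\uL_S$
  (the sublevel sets are compact).
  The minimum is at most $\lvert S\rvert$, so $\mu\le\lambda+\delta$ on $S$.
  By the previous paragraph, $\mu>\lambda-\epsilon$ on $S_0$.
  As $\uL_S$ is convex, the first-order condition for the minimum says that $\mu=\lambda_M$,
  where $M\in\PP_S$ is proportional to $e^{k(\mu-\lambda)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Suppose (\ref{eq:symmetry}) holds, and put $A:=64K^2$.
  For $P,Q,M\in\PP_S$ and $\lambda_1\in\Lambda$,
  use (\ref{eq:difference}), Lemma~\ref{lem:triangle} with $\lambda=\lambda_Q$
  and then with $\lambda=\lambda_1$, (\ref{eq:symmetry}), and (\ref{eq:variance}):
  \begin{align*}
    P\tanh(\lambda_M-\lambda_1)
    &\le2d(P\para M)\le2A\bigl(d(P\para Q)+d(M\para Q)\bigr)\\
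    &\le2A^2\bigl(r(P,\lambda_1)+r(Q,\lambda_1)+r(Q,\lambda_M)\bigr)\\
    &\le4A^2\bigl(R(P,\lambda_1)+R(Q,\lambda_1)+R(Q,\lambda_M)\bigr).
  \end{align*}
  The inequality between the extreme terms extends to $P$ and $Q$ supported on subsets of $S$:
  mix them with the uniform measure on $S$, use the convexity of $R$,
  and let the weight of the uniform measure tend to $0$.
  Now let $P$ and $Q$ be any finitely supported measures and $\lambda_2\in\Lambda$.
  Apply Lemma~\ref{lem:ABB} to $\lambda_2$, with $S_0$ containing both supports,
  and let $\epsilon\to0$.
  We obtain
  \begin{equation*}
    P\tanh(\lambda_2-\lambda_1)\le4A^2\bigl(R(P,\lambda_1)+R(Q,\lambda_1)+R(Q,\lambda_2)\bigr).
  \end{equation*}
  By (\ref{eq:dual}), this gives (\ref{eq:comparison}) with $c=1/(4A^2)$.
  If $\Omega$ is finite we can take $S_0=\Omega$,
  so that (\ref{eq:symmetry}) is used only for $S=\Omega$.

  Conversely, suppose (\ref{eq:comparison}) holds, and let $P,Q\in\PP_S$.
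  Let $\lambda_1,\lambda_2\in\Lambda$.
  If $(\lambda_1+\lambda_2)/2-t\in\uL$,
  then (\ref{eq:first-order}) gives $e^{2t}Qe^{2\lambda_Q-\lambda_1-\lambda_2}\le1$.
  This bounds $\lD$ from above, while (\ref{eq:dual}) bounds $T_c$ from below, so
  \begin{equation*}
    cP\tanh(\lambda_2-\lambda_1)-R(P,\lambda_1)\le-2\ln Qe^{2\lambda_Q-\lambda_1-\lambda_2}.
  \end{equation*}
  Let $\lambda_1\to\lambda_P$ and $\lambda_2\to\lambda_Q$ on $S$.
  Since $e^{-u}\ge e^{-u}/\cosh u=1-\tanh u$,
  \begin{equation*}
    c\,d(P\para Q)\le-2\ln Qe^{-(\lambda_P-\lambda_Q)}\le-2\ln\bigl(1-d(Q\para P)\bigr).
  \end{equation*}
  The last expression is at most $4d(Q\para P)$ if $d(Q\para P)\le1/2$;
  otherwise $d(P\para Q)\le1\le2d(Q\para P)$.
  So (\ref{eq:symmetry}) holds with $K=\max(4/c,2)$.
\end{proof}

\section{Examples of level 4 Jeffreys theorems}
\label{sec:examples}

We write $\lesssim$ and $\asymp$ for inequality and equality
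to within positive constant factors depending only on the game.

\subsection*{The log-loss and square-loss games}

Let $\Gamma$ be the set of positive probability densities with respect to a $\sigma$-finite measure,
and $\ell(\omega,\gamma):=-\frac12\ln\gamma(\omega)$.
This game need not be regular, but Proposition~\ref{prop:dichotomy} applies.
Here $\tau=(\gamma_1-\gamma_2)/(\gamma_1+\gamma_2)$.
With $\chi:=\int(\gamma_1+\gamma_2)\tau^2$ we have $\int\gamma_1\tau=\chi/2$,
and $e^x\le1+x+x^2$ gives
\begin{equation*}
  T_{1/4}=\frac12\ln\int\gamma_1e^{\tau/2}\le\frac\chi4
  \le\int\bigl(\sqrt{\gamma_1}-\sqrt{\gamma_2}\bigr)^2
  \le-2\ln\int\sqrt{\gamma_1\gamma_2}=\lD.
\end{equation*}
So we recover the known criterion for the log-loss game.

Next let $\Omega$ be a bounded subset of a Hilbert space,
$\Gamma$ its closed convex hull, and $\ell(\omega,\gamma):=\lVert\omega-\gamma\rVert^2$.
The game is perfectly mixable, as $e^{-\eta\ell}$ is concave in $\gamma$ for small $\eta$.
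It is non-redundant, as the difference of two losses is affine in $\omega$,
and it is regular by weak compactness.
Its divergence, the squared distance between the means of $P$ and $Q$, is symmetric,
and so the level 4 theorem holds.
Games of this form include the Brier score,
the continuous ranked probability score on a bounded interval,
and kernel scores \cite{D07} with continuous kernels on compact spaces.

\subsection*{Power-loss games}

Let $\phi(x):=\lvert x\rvert^\beta$, $\beta>1$.
By homogeneity and compactness,
\begin{equation}\label{eq:E}
  E(x,h):=\phi(x+h)-\phi(x)-h\phi'(x)\asymp h^2(\lvert x\rvert+\lvert h\rvert)^{\beta-2}
  \qquad(h\ne0).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
  The game is regular.
  It is perfectly mixable because $\phi''\ge\eta(\phi')^2$ on $[-2,2]\setminus\{0\}$ for small $\eta$,
  which makes $e^{-\eta\phi}$ concave on $[-2,2]$.
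  Let $\lambda_1,\lambda_2$ correspond to $\gamma_1,\gamma_2\in[-1/2,1/2]$,
  and let $h:=\gamma_2-\gamma_1$ and $\delta:=\lvert h\rvert$.

  The loss of the prediction $\gamma_1+h/2$ is less than $(\lambda_1+\lambda_2)/2$
  by $\frac12(E(x,h/2)+E(x,-h/2))$, where $x=\gamma_1+h/2-\omega$.
  The loss of the prediction $\gamma_1-h/2$ exceeds $\frac32\lambda_1-\frac12\lambda_2$
  by $E(x,-h/2)+\frac12E(x,h)$, where $x=\gamma_1-\omega$.
  So (\ref{eq:E}) gives
  \begin{equation*}
    \lD\gtrsim\delta^{\max(\beta,2)},\qquad T'_{1/2}\lesssim\delta^{\min(\beta,2)}.
  \end{equation*}
  In the other direction, if $\gamma_1$ minimizes the expected loss under $P$, then
  $\lD\le2P(\lambda_2-\lambda_1)$ and $T'_c\ge cP(\lambda_2-\lambda_1)$.
  The measure concentrated at $\gamma_1$ has $P(\lambda_2-\lambda_1)=\delta^\beta$,
  and the uniform measure on $\gamma_1\pm1/2$ has $P(\lambda_2-\lambda_1)\asymp\delta^2$.
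  Hence $\lD\lesssim\delta^{\max(\beta,2)}$ and $T'_c\gtrsim c\,\delta^{\min(\beta,2)}$.

  Rescaling $\ell$ multiplies $\lD$ and $T'_c$ by a constant.
  So agreement means $\sum_n\delta_n^{\max(\beta,2)}<\infty$
  and, by Lemma~\ref{lem:bounded}, shadowing means $\sum_n\delta_n^{\min(\beta,2)}<\infty$.
  Now apply Theorem~\ref{thm:exact}.
  The two conditions differ when $\beta\ne2$,
  and the case $\beta=2$ was treated above.
\end{proof}

\subsection*{Other scoring rules}

Let $\Omega$ be finite and let $\ell$ be a strictly proper scoring rule,
continuous on the simplex.
Such a game is bounded and regular.
If $H$ is twice differentiable inside the simplex
and the Hessian of $-H$ is at most a constant multiple of that of the negative Shannon entropy,
the game is perfectly mixable \cite{ERW,MW}.
With $w(t):=-\frac{d^2}{dt^2}H(P+t(Q-P))\ge0$,
the two divergences between $P$ and $Q$ are $\int_0^1t\,w(t)\,dt$ and $\int_0^1(1-t)\,w(t)\,dt$.
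So the level 4 theorem holds in each of the following cases:
\begin{itemize}
\item $H$ has a continuous negative definite Hessian on the closed simplex,
  as for the spherical score;
\item $H$ is a polynomial, however degenerate its Hessian
  (with $\lvert w\rvert$ in place of $w$, the two integrals are norms
  on a finite-dimensional space of polynomials);
\item $H(P)=-\sum_\omega P(\omega)^\beta$ with $\beta>1$, which gives the power scores
  (by (\ref{eq:E}), both divergences are $\asymp\sum(P-Q)^2(P+Q)^{\beta-2}$;
  this approximate symmetry is known \cite{Kin}).
\end{itemize}

\subsection*{Binary games}

Consider a regular game with $\Omega=\{0,1\}$,
and identify $P\in\PP_\Omega$ with $p:=P(1)\in(0,1)$.
By uniqueness, $\lambda_p$ is continuous in $p$,
so $-H'(p)=\lambda_p(0)-\lambda_p(1)$ is continuous and non-decreasing.
Its derivative is a non-atomic measure $\nu$ on $(0,1)$,
and we have Schervish's representation \cite{Sch}: for $I=[p,q]\subset(0,1)$,
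\begin{equation*}
  a:=\lambda_q(0)-\lambda_p(0)=\int_It\,\nu(dt),
  \qquad
  b:=\lambda_p(1)-\lambda_q(1)=\int_I(1-t)\,\nu(dt).
\end{equation*}
Put $m(I):=\min(\nu(I),1)$.

\begin{proposition}\label{prop:binary}
  A regular perfectly mixable binary game has a criterion of success
  if and only if there is $\epsilon>0$ such that $m(J)\ge\epsilon\,m(I)$
  whenever $J$ is the left or right half of a closed interval $I\subset(0,1)$.
\end{proposition}
\begin{proof}
  Since $a+b=\nu(I)$,
  \begin{equation}\label{eq:sum}
    d(p\para q)+d(q\para p)=\lvert I\rvert(\tanh a+\tanh b)
    \in\left[\tfrac12\lvert I\rvert m(I),\,2\lvert I\rvert m(I)\right].
  \end{equation}
  Suppose the condition holds, and let $J$ be the right half of $I$.
  Choose $z\in J$ with $\nu([z,q])=m(J)$, and let $u:=\lambda_q-\lambda_z$.
  Then $\lvert u\rvert\le\lvert\lambda_q-\lambda_p\rvert$.
  Also $\lvert u\rvert\le1$, so that $u\le\tanh u+\tanh^2u$.
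  By Lemma~\ref{lem:tanh},
  \begin{equation*}
    \tfrac12\lvert I\rvert m(J)\le\int_z^q(t-p)\,\nu(dt)=Pu
    \le P\tanh u+P\tanh^2u\le4d(p\para q).
  \end{equation*}
  Thus $d(p\para q)\ge\frac\epsilon8\lvert I\rvert m(I)$,
  and the left half gives the same bound for $d(q\para p)$.
  By (\ref{eq:sum}), the game is quasi-symmetric.

  Conversely, suppose (\ref{eq:symmetry}) holds.
  Let $\kappa:=1/(8K+8)$ and $I':=[p,q-\kappa\lvert I\rvert]$.
  If $\nu(I)\le1$, then (\ref{eq:variance}) and (\ref{eq:sum}) give
  \begin{equation*}
    2\kappa\lvert I\rvert\nu(I)\le\tfrac12d(q\para p)\le R(q,\lambda_p)=\int_I(q-t)\,\nu(dt)
    \le\lvert I\rvert\nu(I')+\kappa\lvert I\rvert\nu(I),
  \end{equation*}
  so $m(I')\ge\kappa\,m(I)$.
  If $\nu(I)>1$, the same conclusion follows
  by applying this to an interval $[p,q_0]\subset I$ of measure $1$.
  Iterating $j$ times, where $(1-\kappa)^j\le1/2$,
  we get $m(J)\ge\kappa^jm(I)$ for the left half $J$.
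  The right half is treated in the same way.
\end{proof}

For example, $\nu(dt)=e^{-1/t}dt$ defines an infinitely differentiable,
strictly proper, and perfectly mixable scoring rule with no criterion of success.

The proposition also shows that the log loss is separated from bounded losses by a gap.
In a binary game with a criterion of success, as $p\to0$,
\begin{equation*}
  \text{either}\quad\lambda_p(1)\asymp\ln(1/p)
  \quad\text{or}\quad
  \lambda_p(1)=\mathrm{const}+O(p^\theta)\text{ for some }\theta>0.
\end{equation*}
Indeed, letting the left end of $I$ tend to $0$ gives $m([p/2,p])\ge\epsilon\,m((0,p])$.
If $\nu$ is finite near $0$, then $\nu((0,p/2])\le(1-\epsilon)\nu((0,p])$ for small $p$,
and we have the second case.
If not, $\nu([p/2,p])\ge\epsilon$ for all $p$,
so $\lambda_p(1)$ grows at least logarithmically,
while (\ref{eq:first-order}) gives $\lambda_p(1)\le\lambda_{1/2}(1)+\frac12\ln(1/p)$.

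\section{Convex games}
\label{sec:convex}

Without mixability Sceptic may have no decisive strategy:
see the proof of Proposition~4 in \cite{DV}, on the bounded absolute-loss game.
The question still makes sense if, as in \cite{V09}, each Predictor has his own Sceptic.
In this section we assume only that $\uL$ is convex.

At each step the Predictors move first, then Sceptic 2, then Sceptic 1, and then Nature.
The \emph{capital} of Sceptic $k$ is $1$ plus his lead over Predictor $k$.
He may only make predictions that keep it non-negative whatever the outcome,
and he \emph{discredits} Predictor $k$ if it is unbounded.
A set $\mathcal A\subseteq(\Lambda\times\Lambda)^\infty$ is a \emph{two-Sceptic criterion} if:
\begin{itemize}
\item[(i)] the Sceptics have a joint strategy that discredits at least one Predictor
  whenever the sequence of the Predictors' moves is outside $\mathcal A$;
\item[(ii)] Sceptic 1 has a strategy that discredits Predictor 1
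  whenever this sequence is in $\mathcal A$ and Sceptic 2 discredits Predictor 2.
\end{itemize}
This is the form that Theorem~1a of \cite{V09} takes for probability forecasts.

Let $\UU(\lambda)$ be the set of functions $u:\Omega\to[-1,1]$
such that $e^u-1$ is a gain against $\lambda$; we call them \emph{bets}.
This set is convex and contains $0$.
With $P$ and $Q$ ranging over means, set
\begin{equation*}
  \rho(P,\lambda):=\sup_{u\in\UU(\lambda)}Pu,
  \qquad
  \rho^*(\lambda_1,\lambda_2):=\inf_Q\bigl(\rho(Q,\lambda_1)+\rho(Q,\lambda_2)\bigr).
\end{equation*}
Thus $\rho(P,\lambda)\in[0,1]$ is the best rate of growth under $P$ of a bounded bet against $\lambda$.

\begin{theorem}\label{thm:convex}
  A convex game has a two-Sceptic criterion if and only if, for some $K>0$,
  \begin{equation}\label{eq:four-point}
    \rho(P,\lambda_2)\le K\bigl(\rho(P,\lambda_1)+\rho^*(\lambda_1,\lambda_2)\bigr)
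  \end{equation}
  for all means $P$ and all $\lambda_1,\lambda_2\in\Lambda$.
  In this case $\sum_n\rho^*(\lambda_n^{[1]},\lambda_n^{[2]})<\infty$ is such a criterion.
\end{theorem}

We first show that bets and Sceptics' moves can be converted into each other.

\begin{lemma}\label{lem:conversion}
  Let a Predictor announce $\lambda_1,\lambda_2,\ldots$.
  \begin{itemize}
  \item[(a)] A Sceptic who is shown a bet $u_n\in\UU(\lambda_n)$ before each move
    can discredit the Predictor whenever $\sup_N\sum_{n\le N}u_n(\omega_n)=\infty$.
  \item[(b)] A Sceptic's moves can be converted, before $\omega_n$ is known,
    into bets $u_n\in\UU(\lambda_n)$ such that $\sum_{n\le N}u_n(\omega_n)$
    is always at least $-1$ and tends to $\infty$ if he discredits the Predictor.
  \end{itemize}
\end{lemma}
\begin{proof}
  (a) Sceptic keeps a stake $s\in(0,1]$, initially $1/2$.
  He chooses a prediction dominated by $\lambda_n-s(e^{u_n}-1)$
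  and then multiplies $s$ by $e^{u_n(\omega_n)}$,
  resetting it to $1/2$ if the result exceeds $1$.
  His capital is at least the stake plus half the number of resets,
  and there are infinitely many resets if the sums are unbounded above.

  (b) Divide the play into stages:
  a stage that starts with capital $C-1$ ends as soon as the capital is at least $2C-1$.
  During this stage put $h_n:=\min((\lambda_n-\tilde\lambda_n)/C,2)$.
  As the capital cannot become negative, $h_n\ge-2$;
  as $C\ge1$, $h_n$ is a gain against $\lambda_n$.
  The truncation can affect $h_n(\omega_n)$ only at the last step of a stage.
  So the partial sums of $h_n(\omega_n)$ within a stage are at least $-1$,
  and the sum over a completed stage is at least $1$.
  Hence $Z_N:=\sum_{n\le N}h_n(\omega_n)$ is at least $-1$,
  and tends to $\infty$ if the capital is unbounded.
  The functions $u_n:=\ln(1+h_n/(5+Z_{n-1}))$ are bets,
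  and $\sum_{n\le N}u_n(\omega_n)=\ln(1+Z_N/5)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
  Lemmas~\ref{lem:minimax} and~\ref{lem:nature} do not depend on the game, so we may use them.
  Suppose (\ref{eq:four-point}) holds, and write $\rho^*_n:=\rho^*(\lambda_n^{[1]},\lambda_n^{[2]})$.
  Lemma~\ref{lem:minimax}, applied to $\UU(\lambda_n^{[1]})+\UU(\lambda_n^{[2]})$,
  gives bets with $u_n^{[1]}+u_n^{[2]}\ge\rho_n^*-2^{-n}$,
  and (i) follows from Lemma~\ref{lem:conversion}(a).
  For (ii), Sceptic 1 converts the move of Sceptic 2 into a bet $u_n^{[2]}$.
  Lemma~\ref{lem:minimax}, applied to $\UU(\lambda_n^{[1]})-u_n^{[2]}/K$,
  and (\ref{eq:four-point}) give a bet $u_n^{[1]}\in\UU(\lambda_n^{[1]})$ with
  \begin{equation*}
    u_n^{[1]}\ge u_n^{[2]}/K-\rho_n^*-2^{-n}.
  \end{equation*}
  Now (ii) follows from the two parts of Lemma~\ref{lem:conversion}.

  Suppose (\ref{eq:four-point}) fails for every $K$, and let $\mathcal A$ be a two-Sceptic criterion.
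  For each $j$ choose $P,Q,\lambda_1,\lambda_2$ with
  \begin{equation*}
    \rho(P,\lambda_2)>2^j\bigl(\rho(P,\lambda_1)+\rho(Q,\lambda_1)+\rho(Q,\lambda_2)\bigr),
  \end{equation*}
  and repeat this quadruple $\lceil1/\rho(P,\lambda_2)\rceil$ times.
  We obtain a sequence $(P_n,Q_n,\lambda_n^{[1]},\lambda_n^{[2]})$ with
  \begin{equation*}
    \sum_n\rho(P_n,\lambda_n^{[2]})=\infty,
    \quad
    \sum_n\bigl(\rho(P_n,\lambda_n^{[1]})+\rho(Q_n,\lambda_n^{[1]})+\rho(Q_n,\lambda_n^{[2]})\bigr)<\infty.
  \end{equation*}
  Given strategies for the Sceptics, let $U_N^{[k]}\ge0$ be $1$ plus the sum
  that Lemma~\ref{lem:conversion}(b) associates with Sceptic $k$.
  Both $U^{[1]}$ and $U^{[2]}$ are almost supermartingales for the means $Q_n$.
  So Nature can prevent either Predictor from being discredited,
  and by (i) our sequence of predictions is in $\mathcal A$.

  Now choose $u_n\in\UU(\lambda_n^{[2]})$ with $a_n:=P_nu_n\ge\frac12\rho(P_n,\lambda_n^{[2]})$.
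  The function $\ln((1+e^{u_n})/2)$ is also a bet, and it dominates $u_n/2+u_n^2/10$.
  Hence $P_nu_n^2\le15a_n$ and $P_ne^{-u_n/30}\le1-a_n/60$.
  Let Sceptic 2 play the bets $u_n$ as in Lemma~\ref{lem:conversion}(a),
  and let Sceptic 1 play the strategy in (ii).
  Then
  \begin{equation*}
    U_N^{[1]}
    \quad\text{and}\quad
    \exp\sum_{n\le N}\left(\frac{a_n}{60}-\frac{u_n(\omega_n)}{30}\right)
  \end{equation*}
  are almost supermartingales for the means $P_n$.
  If Nature keeps them bounded, Predictor 2 is discredited and Predictor 1 is not.
  This contradicts (ii).
\end{proof}

The bounded absolute-loss game has no two-Sceptic criterion:
take the predictions $0$ and $1$, with $P$ concentrated at $0$ and $Q$ uniform on $\{0,1\}$.

\begin{remark}
  Under (\ref{eq:mixable}) and (\ref{eq:admissible}),
  a two-Sceptic criterion exists if and only if the level 4 theorem holds.
  In one direction, $\rho\le B$, and so $\rho^*\le\lD/2$ by (\ref{eq:dual-1});
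  also $\tau/4\in\UU(\lambda_2)$ by (\ref{eq:basic}).
  Hence (\ref{eq:four-point}) and (\ref{eq:dual-2}) give (\ref{eq:comparison}) with $c=1/(4K)$.
  In the other direction, the Sceptics can simulate the strategy of Theorem~\ref{thm:exact},
  with Sceptic 2 added to the experts for the purpose of (ii).
  By (\ref{eq:V}), Sceptic $k$ can then keep his capital
  at or above $1+\frac12\ln((1+e^{2\Delta_N^{[k]}})/2)$.
  For regular perfectly mixable games, therefore,
  (\ref{eq:four-point}) is equivalent to quasi-symmetry.
  We do not know whether it reduces to a condition on two measures in general.
\end{remark}

\end{document}
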